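\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}

\title{Optimizing an Encoder with Denoising Score Matching\\ Yields a Hash When High Noise is Underweighted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion codecs and tokenizers train a rate-limited encoder through the denoising score matching loss. This is known to favor conditions with higher score norm. We determine what it does to the optimal code, for arbitrary data in arbitrary dimension. If the loss weight at zero signal-to-noise ratio is below the rate penalty, then every near-optimal code shares only $O(1)$ nats with a sufficiently noisy copy of its input, however many nats it spends. For sub-Gaussian data, no decoder then improves on the dataset mean by more than $O(1)$ in total squared error. The same collapse occurs for fixed-size codebooks and data of bounded density, whenever the weight vanishes at zero. If the weight at zero is above the rate penalty, then every optimal code has bounded error in every direction, with a bound that is independent of the data and sharp for monotone weights. This criterion separates the weightings for which DiTo and FlowMo report color shifts from those for which they do not.
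\end{abstract}

\section{Introduction}
Let the data $X\in\mathbb{R}^d$ have any distribution with $\E\|X\|^2<\infty$. We index the forward diffusion by the signal-to-noise ratio (SNR) $\gamma>0$ and write $X_\gamma=X+B_{1/\gamma}$, where $B$ is a standard Brownian motion. A \emph{code} $C$ is the output of a possibly random encoder applied to $X$. Formally, $C$ takes values in a standard Borel space and $(X,C)$ is independent of $B$. The constant code is written $\emptyset$. Logarithms are natural.

A diffusion autoencoder trains the encoder together with a score model $s$ by denoising score matching (DSM) \citep{vincent}:
\begin{gather}
\cL_{DSM}(s,C)=\frac12\int_0^\infty \frac{w(\gamma)}{\gamma^2}\,\E\|s(X_\gamma,\gamma,C)-\nabla\log q(X_\gamma|X)\|^2\,d\gamma .
\end{gather}
The weight $w\ge0$ is normalized as in \citep{kingmagao}, so that $w=1$ corresponds to the evidence lower bound. We assume throughout that $\int_0^\infty w(\gamma)(1+\gamma)^{-1}d\gamma<\infty$. Write $\mmse(U|V)=\E\|U-\E[U|V]\|^2$. Minimizing over $s$ leaves the finite quantity
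\begin{gather}
\cL(C)=\frac12\int_0^\infty w(\gamma)\,m_C(\gamma)\,d\gamma,\qquad
m_C(\gamma)=\mmse(X|X_\gamma,C)=\frac d\gamma-\frac{\E\|\nabla\log q(X_\gamma|C)\|^2}{\gamma^2}.
\end{gather}
The encoder is therefore trained to maximize the conditional score norm. Xu \citep{xu} identified this term as a bias of DSM relative to explicit score matching, and listed compression methods that are exposed to it. Earlier, Mittal et al.\ \citep{mittal} used the same term to learn representations, and hypothesized that $w$ controls their granularity. Neither work determines whether the resulting code can be used to reconstruct its input.

We answer this question through the following identity, which converts score norm into information. It has been applied to conditional diffusion models in \citep{kong}.

\begin{theorem}[\citep{gsv}]\label{thm:immse}
For every code $C$ and every $\gamma>0$, we have $I(X;X_\gamma|C)=\frac12\int_0^\gamma m_C(t)\,dt$.
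\end{theorem}

Most of our results concern the objective
\begin{gather}
\cL_\beta(C)=\cL(C)+\beta I(X;C),\qquad \beta>0 .
\end{gather}
The second term is the usual KL penalty, minimized over the prior. We call $C$ \emph{$\eps$-optimal} if $\cL_\beta(C)\le\inf\cL_\beta+\eps$, where the infimum is over all codes, and \emph{optimal} if this holds with $\eps=0$. Optimal codes exist (Lemma~\ref{lem:exist}). If an encoder, a prior and a score model are jointly within $\eps$ of the global minimum, then the code is $\eps$-optimal. We show that the behavior of such codes is decided by comparing $w(0+)$ with $\beta$.

The closest earlier work is in information theory. The loss $\cL$ is an expected distortion for a decoder with side information of unknown quality \citep{wz,hb}. Ng et al.\ \citep{ng} analyzed this problem for i.i.d.\ Gaussian sources in the limit of long blocks. They found that the best code can be a single binned layer aimed at a positive SNR, which is the white Gaussian, first-order case of the collapse below. Their analysis rests on an explicit rate-distortion function. We treat one sample of an arbitrary distribution, where no such formula is available. Our conclusions hold for every near-optimal code, and the error terms do not grow with $d$.

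\section{Optimizing an Encoder with Diffusion Loss Yields a Hash}
When $w$ is bounded by $W$, we write
\begin{gather}
\rho=1+W/\beta,\qquad \kappa=\log(e\pi\rho).
\end{gather}

\begin{theorem}\label{thm:main}
Suppose that $w\le W$, and that $w\le(1-\eta)\beta$ on $(0,a)$ for some $a,\eta>0$. For every $d$ and every data distribution, every $\eps$-optimal code satisfies
\begin{gather}\label{eq:main}
I(C;X_\gamma)\le\frac{\eps/\beta+\kappa}{\eta}+\frac{4\rho}{\eta^2\log(a/\gamma)}\qquad\text{for all }0<\gamma<a .
\end{gather}
\end{theorem}

The right side does not depend on the dimension, the data, or the rate $I(X;C)$. For a bounded weight with $w(0+)=0$, the hypothesis holds for every $\beta>0$, with a suitable $a$.

The reason is that the denoiser sees a noisy copy of $X$ during training. With that copy it can recover a description of $X$ from a short hash of the description. Hashing saves $\beta$ for each nat that is visible at SNR below $a$, and it loses less than $\beta$ for each such nat. At test time the decoder has no noisy copy of $X$, and no choice of sampler can make up for this.

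\begin{corollary}\label{cor:rec}
Suppose that $I(C;X_\gamma)\le K$. Let $\hat X$ be computed from $C$ and independent randomness.
\begin{enumerate}
\item[(a)] If $\E e^{z\cdot(X-\E X)}\le e^{\sigma^2\|z\|^2/2}$ for all $z$, then
$\E\|X-\hat X\|^2\ge\E\|X-\E X\|^2-2K(\sigma^2+1/\gamma)$.
\item[(b)] If $u$ is a unit vector and $u\cdot X$ has differential entropy $h$, then
$\E(u\cdot X-u\cdot\hat X)^2\ge e^{2(h-K)}/(2\pi e)-1/\gamma$.
\end{enumerate}
\end{corollary}

For example, take $X\sim\mathcal N(0,I_d)$, $\beta=1$ and $w=2\cdot\mathbf 1_{(1,10)}$. Every optimal code has $I(C;X_{1/e})\le16$, so every decoder has $\E\|X-\hat X\|^2\ge d-120$. The constant output $0$ already achieves $d$. Yet Theorem~\ref{thm:above} below shows that the same code has $I(C;X_\gamma)=\Omega(d)$ for each fixed $\gamma>1$. It carries many nats and lowers the training loss by $\Omega(d)$. This is what we mean by a hash. It differs from posterior collapse, in which the code is empty.

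The result transfers to entropy-coded compression at a logarithmic cost.

\begin{corollary}\label{cor:ent}
Suppose that a discrete code $C$ is within $\eps$ of the infimum of $\cL(C)+\beta H(C)$ over deterministic discrete codes. Then $C$ is $\eps'$-optimal, where $\eps'=\eps+\beta\log(1+\cL(\emptyset)/\beta)+4\beta$.
\end{corollary}

For data with bounded variance per coordinate, $\cL(\emptyset)=O(d)$. Under the hypothesis of Theorem~\ref{thm:main} we then get $I(C;X_\gamma)=O(1+\eps+\log d)$.

\section{Optimizing a Fixed-Size Codebook Also Yields a Hash}
Discrete tokenizers have no rate penalty. They fix the number $M$ of possible token sequences. The collapse still occurs, because the bits that hashing frees can be spent on lowering the loss elsewhere. Some assumption on the data is now needed, since a codebook may be large enough to be lossless. A bounded density suffices, and dequantized images have one.

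\begin{theorem}\label{thm:fixed}
Let $w$ be bounded and not almost everywhere zero, with $w(0+)=0$, and let $r\ge2$. There are $a>0$ and $K<\infty$, depending only on $w$ and $r$, with the following property. Let $X\in[-1,1]^d$ have a density bounded by $e^{rd}$, and let $M\le e^{rd}$. If $C\in\{1,\dots,M\}$ is within $\eps$ of the infimum of $\cL$ over codes with $M$ values, then
\begin{gather}
I(C;X_a)\le\log M-H(C|X_a)\le K(1+\eps).
\end{gather}
\end{theorem}

Thus the whole token sequence is within $K(1+\eps)$ in KL divergence of being uniform and independent of $X_a$, and Corollary~\ref{cor:rec} applies. The constants from our proof are free of $d$, but they are far from practical values.

\section{Enough Weight on High Noise Makes the Code Faithful}
On the other side of the threshold, an optimal code resolves every direction of every data distribution.

\begin{theorem}\label{thm:cov}
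Let $v$ be nonincreasing, with $0\le v\le w$ and $v(0+)>\beta$. Define
\begin{gather}
\psi(\lambda)=\int_0^\infty\frac{v(z/\lambda)}{(1+z)^2}\,dz,\qquad \lambda_*=\sup\{\lambda>0:\psi(\lambda)\le\beta\}.
\end{gather}
Then $0<\lambda_*<\infty$. For every $d$ and every data distribution, every optimal code satisfies
\begin{gather}
\Cov(X|C)\preceq\lambda_* I_d\qquad\text{almost surely.}
\end{gather}
If $w=v$ and $X\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2\ge\lambda_*$, then some optimal code attains equality.
\end{theorem}

Such a $v$ exists whenever $w(0+)>\beta$, including $w(0+)=\infty$: take $v(\gamma)=\inf_{0<t\le\gamma}w(t)$. The weight $w$ itself need not be monotone. For monotone weights, the theorem says that the Gaussian water-filling level is the worst case over all data distributions. The Gaussian calculation is of the kind made in \citep{chechik,ng}, and the stability argument is analogous to the cluster-splitting criterion of deterministic annealing \citep{rose}.

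The next theorem is a version for near-optimal codes. It also shows that the range $\gamma<a$ in Theorem~\ref{thm:main} cannot be enlarged.

\begin{theorem}\label{thm:above}
Suppose that $w\ge(1+\eta)\beta$ on $(a,b)$, where $0\le a<b$ and $\eta>0$. If $a>0$, suppose also that $w\le W$. For every $\eps$-optimal code, every orthogonal projection $P$ of rank $k$, and every $\gamma\in(a,b)$,
\begin{gather}\label{eq:above}
\mmse(PX|X_\gamma,C)\le\frac{(1+\eta)k}{\eta b}+\frac{2D}{\eta(\gamma-\sqrt{a\gamma})}.
\end{gather}
Here $D=\eps/\beta$ if $a=0$, and $D=\eps/\beta+\kappa+8\rho/(\eta\log(\gamma/a))$ if $a>0$.
\end{theorem}

In the Gaussian example above, this gives $m_C(\gamma)\le d/5+O(1)$ on compact subsets of $(1,10)$, whereas $m_\emptyset(\gamma)=d/(1+\gamma)$. By Theorem~\ref{thm:immse}, $I(C;X_\gamma)$ changes from $O(1)$ to $\Omega(d)$ exactly at $\gamma=1$.

\section{Discussion: Works on Either Side of the Threshold}
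The table lists common weights up to constant factors \citep{kingmagao,ul}. The function $g$ is a normal density.
\begin{center}
\begin{tabular}{lll}
\hline
Objective & $w(\gamma)$ & $w(0+)$\\
\hline
Noise prediction, cosine schedule & $\sqrt\gamma/(1+\gamma)$ & $0$\\
EDM & $(\gamma^{-1}+\sigma_{\rm data}^2)\,g(\log\gamma)$ & $0$\\
Flow matching, logit-normal time & $(1+\gamma^{-1/2})^2g(\log\gamma)$ & $0$\\
Flow matching, uniform time & $\gamma^{-1/2}$ & $\infty$\\
Velocity prediction, cosine schedule & $\gamma^{-1/2}$ & $\infty$\\
Sigmoid with loss factor $c$ & $c/(1+\gamma/\gamma_0)$ & $c$\\
\hline
\end{tabular}
\end{center}

\textbf{Image Tokenization}: DiTo \citep{dito} reports color shifts for the first two rows, and faithful reconstructions for the fourth and fifth. The shifts largely disappear when the encoder is frozen. FlowMo \citep{flowmo} reports discoloration for the third row, and removes it by mixing in the fourth. All of these observations line up with the last column. To see the link to color, let $u$ be the normalized indicator of one color channel. If the mean of that channel has differential entropy bounded below, then Corollary~\ref{cor:rec}(b) keeps its reconstruction error bounded away from zero as $d$ grows. Under Theorem~\ref{thm:cov}, its squared error is $O(1/d)$. DiTo suggests non-monotonicity of $w$ as a possible cause. At the global optimum of $\cL_\beta$, the deciding quantity is $w(0+)$.

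\textbf{Latent Diffusion}: Unified Latents \citep{ul} uses a KL penalty with $\beta=1$ and the last row, mostly with $c$ between $1.3$ and $1.7$. Its authors remark that weights above $1$ favor the latent and weights below $1$ favor the decoder. Theorem~\ref{thm:cov} gives a sharp reconstruction guarantee for the optimum of this objective, for every $c>1$.

\textbf{Image Compression}: CDC \citep{cdc} uses an entropy penalty, as in Corollary~\ref{cor:ent}. PerCo \citep{perco} uses a fixed codebook, as in Theorem~\ref{thm:fixed}. In both settings, a lower diffusion loss at a given rate need not mean a better codec. With a KL penalty, a remedy is to raise $w$ above $\beta$ on an interval of SNRs that starts at zero.

\textbf{Scope}: Our results concern population objectives with unrestricted encoders and score models. The systems above use finite networks and often auxiliary losses, and DiTo limits the latent dimension rather than the rate. We therefore do not claim that their trained encoders are hashes, although neural compressors can learn binning \citep{ozyilkan}. We do not treat the boundary case $w(0+)=\beta$, and we prove no faithfulness guarantee for fixed codebooks. The other uses of DSM discussed in \citep{xu}, auto-regressive conditioning and score distillation, have no rate-limited encoder of $X$ and are not covered.

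{\small
\begin{thebibliography}{99}
\bibitem{vincent} P. Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 2011.
\bibitem{kingmagao} D. P. Kingma and R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. \emph{NeurIPS}, 2023.
\bibitem{xu} T. Xu. Optimizing input of denoising score matching is biased towards higher score norm. \emph{NeurIPS Workshop on Frontiers in Probabilistic Inference}, 2025.
\bibitem{mittal} S. Mittal, K. Abstreiter, S. Bauer, B. Sch\"olkopf and A. Mehrjou. Diffusion based representation learning. \emph{ICML}, 2023.
\bibitem{kong} X. Kong, O. Liu, H. Li, D. Yogatama and G. Ver Steeg. Interpretable diffusion via information decomposition. \emph{ICLR}, 2024.
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
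\bibitem{wz} A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Trans. Inf. Theory}, 1976.
\bibitem{hb} C. Heegard and T. Berger. Rate distortion when side information may be absent. \emph{IEEE Trans. Inf. Theory}, 1985.
\bibitem{ng} C. T. K. Ng, C. Tian, A. J. Goldsmith and S. Shamai. Minimum expected distortion in Gaussian source coding with fading side information. arXiv:0812.3709.
\bibitem{chechik} G. Chechik, A. Globerson, N. Tishby and Y. Weiss. Information bottleneck for Gaussian variables. \emph{JMLR}, 2005.
\bibitem{rose} K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. \emph{Proc. IEEE}, 1998.
\bibitem{ul} J. Heek, E. Hoogeboom, T. Mensink and T. Salimans. Unified Latents (UL): How to train your latents. arXiv:2602.17270.
\bibitem{dito} Y. Chen, R. Girdhar, X. Wang, S. S. Rambhatla and I. Misra. Diffusion autoencoders are scalable image tokenizers. arXiv:2501.18593.
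\bibitem{flowmo} K. Sargent, K. Hsu, J. Johnson, L. Fei-Fei and J. Wu. Flow to the mode: Mode-seeking diffusion autoencoders for state-of-the-art image tokenization. arXiv:2503.11056.
\bibitem{cdc} R. Yang and S. Mandt. Lossy image compression with conditional diffusion models. \emph{NeurIPS}, 2023.
\bibitem{perco} M. Careil, M. J. Muckley, J. Verbeek and S. Lathuili\`ere. Towards image compression with perfect realism at ultra-low bitrates. \emph{ICLR}, 2024.
\bibitem{ozyilkan} E. \"Ozy{\i}lkan, J. Ball\'e and E. Erkip. Neural distributed compressor discovers binning. \emph{IEEE J. Sel. Areas Inf. Theory}, 2024.
\bibitem{pv} Y. Polyanskiy and S. Verd\'u. Empirical distribution of good channel codes with nonvanishing error probability. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{sfrl} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 2018.
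\bibitem{pml} C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inf. Theory}, 2021.
\end{thebibliography}
}

\appendix
\section{Proof of Main Results}

\subsection{Preliminaries}
Let $(A,S)$ be a code with $I(X;S|A)<\infty$. Applying Theorem~\ref{thm:immse} to $A$ and to $(A,S)$ and subtracting gives
\begin{gather}\label{eq:J}
J(\gamma):=I(S;X_\gamma|A)=\int_0^\gamma J'(t)\,dt,\qquad J':=\tfrac12(m_A-m_{A,S})\ge0 .
\end{gather}
Data processing and lower semicontinuity of mutual information give $J(\infty)=I(S;X|A)$. Hence
\begin{gather}\label{eq:gain}
J(\infty)-J(\gamma)=I(S;X|A,X_\gamma),\qquad
\cL_\beta(A,S)=\cL_\beta(A)-\int_0^\infty(w-\beta)\,dJ .
\end{gather}

\textbf{Quantization.} Every code $C$ has finite-valued functions $C_n$ whose $\sigma$-fields increase to that of $C$. Then $I(X;C_n)\uparrow I(X;C)$ and $I(C_n;X_\gamma)\uparrow I(C;X_\gamma)$. Martingale convergence gives $m_{C_n}\downarrow m_C$, so $\cL(C_n)\to\cL(C)$ by dominated convergence. If $C$ is $\eps$-optimal, then $C_n$ is $(\eps+o(1))$-optimal. It thus suffices to prove Theorems~\ref{thm:main} and~\ref{thm:above} for finite-valued $C$.

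\begin{lemma}\label{lem:exist}
An optimal code exists.
\end{lemma}
\begin{proof}
Let $p$ be the law of $X$. For a probability measure $\nu$ on $\mathbb R^d$, let $m^\nu(\gamma)$ be its denoising error at SNR $\gamma$, and put $F(\nu)=\frac12\int w\,m^\nu+\beta\KL(\nu\|p)$. Then $\cL_\beta(C)$ is the expectation of $F$ at the conditional law of $X$ given $C$. The possible distributions of this random measure are exactly those with mean $p$. They form a tight and closed, hence weakly compact, set.

It remains to check that $F\ge0$ is weakly lower semicontinuous. The KL term is. Also $m^\nu(\gamma)=\int V_\nu(y)q_\nu(y)\,dy$, where $q_\nu$ is the density of the noisy observation and $V_\nu$ is the total posterior variance. For fixed $y$, both factors are weakly continuous in $\nu$, because a polynomial times a Gaussian density is bounded and continuous. Fatou's lemma in $y$ and $\gamma$ completes the proof.
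\end{proof}

The next lemma bounds the fluctuation of the decoder's uncertainty by the gain in score norm. The Poincar\'e inequality is used for information densities in a similar way in \citep{pv}.

\begin{lemma}\label{lem:var}
Let $(A,S)$ be a finite-valued code and $t>0$. Put
\[
p_s=\Prob(S=s|A,X_t),\qquad \iota=-\log p_S,\qquad \ell=\E[\iota|X,A,S].
\]
Then $\ell\ge0$, $\E\ell=H(S|A,X_t)$, and $\E(\iota-\ell)^2\le2tJ'(t)$.
\end{lemma}
\begin{proof}
The first two claims are immediate. For a value $(\alpha,s)$ of positive probability, let $f(y)=-\log\Prob(S=s|A=\alpha,X_t=y)$. This function is smooth. By Bayes' rule and Tweedie's formula,
\begin{align*}
-\nabla f(y)&=\nabla\log q(y|\alpha,s)-\nabla\log q(y|\alpha)\\
&=t\big(\E[X|X_t=y,\alpha,s]-\E[X|X_t=y,\alpha]\big).
\end{align*}
Given $(X,A,S)$, the vector $X_t$ is $\mathcal N(X,I_d/t)$. The Gaussian Poincar\'e inequality bounds the conditional variance of $f(X_t)$ by $1/t$ times the conditional mean of $\|\nabla f(X_t)\|^2$. Averaging gives
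\[
\E(\iota-\ell)^2\le t\,\E\big\|\E[X|X_t,A,S]-\E[X|X_t,A]\big\|^2=t\big(m_A(t)-m_{A,S}(t)\big).\qedhere
\]
\end{proof}

At a single $t$, this variance can be of order $d$. We remove the dimension by using all $t$ in an interval at once.

\begin{lemma}\label{lem:ode}
Let $F$ be monotone and absolutely continuous on $[t_1,t_2]$, where $0<t_1<t_2$. Suppose that $F(t)\le\alpha+\sqrt{\lambda t|F'(t)|}$ almost everywhere, where $\lambda>0$. Then $\min F\le\alpha+\lambda/\log(t_2/t_1)$.
\end{lemma}
\begin{proof}
We may assume $\min F>\alpha$. Then $G=1/(F-\alpha)$ is positive, monotone and absolutely continuous, and $|G'(t)|\ge1/(\lambda t)$ almost everywhere. Therefore $\max G\ge|G(t_2)-G(t_1)|\ge\log(t_2/t_1)/\lambda$.
\end{proof}

\subsection{A hash with dimension-free overhead}
The length of an efficient hash must depend on the input, and announcing that length can cost a number of nats that grows with $d$. We avoid this cost by planting one small value in a list of independent exponentials. The construction draws on the exponential races of \citep{sfrl,pml}.

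\begin{lemma}\label{lem:hash}
Suppose that $w\le W$. Let $(A,S)$ be a finite-valued code, and define $J$ by \eqref{eq:J}. For every $t>0$ there is a code $A'$ with
\begin{gather}\label{eq:hash}
\cL_\beta(A')\le\cL_\beta(A)-\int_t^\infty(w-\beta)\,dJ+\beta\Big(\kappa+2\sqrt{\rho\,tJ'(t)}\Big).
\end{gather}
\end{lemma}
\begin{proof}
Take $p_s,\iota,\ell$ from Lemma~\ref{lem:var}. Put $\tau_1=\log(\pi\rho)$, $\tau_2=\sqrt{\rho\,tJ'(t)}$ and $\tau=\tau_1+\tau_2$. Let $(G_s)$ be i.i.d.\ exponentials of mean one, indexed by the values of $S$ and independent of everything else. Define
\[
T_s=G_s\quad(s\ne S),\qquad T_S=e^{-\ell-\tau}G_S,\qquad T=(T_s)_s,\qquad A'=(A,T).
\]
Since $\ell$ is a function of $(X,A,S)$, the pair $(A',S)$ is a code. Let $h=H(S|A',X_t)$.

\emph{Decoding.} We bound $h$ by the log loss of the guess $\hat p_s\propto(p_s/T_s)^2$, which is a function of $(A',X_t)$. We have
\begin{align*}
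-\log\hat p_S&=\log\Big(1+e^{2(\iota-\ell-\tau)}G_S^2\sum_{s\ne S}\frac{p_s^2}{G_s^2}\Big)\\
&\le2(\iota-\ell-\tau_2)_++\sum_{s\ne S}\log\Big(1+\frac{e^{-2\tau_1}G_S^2\,p_s^2}{G_s^2}\Big).
\end{align*}
The density of $G_s$ is at most one, and $\int_0^\infty\log(1+z^2/x^2)\,dx=\pi z$ for $z\ge0$. So the sum has expectation at most $\pi e^{-\tau_1}=1/\rho$. If $\tau_2>0$, then $(x-\tau_2)_+\le x^2/(4\tau_2)$, and by Lemma~\ref{lem:var} the first term has expectation at most $tJ'(t)/\tau_2=\tau_2/\rho$. If $\tau_2=0$, the same lemma shows that the first term vanishes. In both cases,
\begin{gather}\label{eq:h}
h\le(1+\tau_2)/\rho .
\end{gather}

\emph{Rate.} The KL divergence of an exponential of mean $e^{-x}$ from an exponential of mean one is $x-1+e^{-x}$, which is at most $x$ for $x\ge0$. Using the law of $(G_s)$ as a reference measure gives
\[
I(X,S;T|A)\le\E\ell+\tau=H(S|A,X_t)+\tau .
\]
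Moreover $H(S|X,A')=H(S|X,X_t,A')\le h$. By the chain rule,
\begin{align}
I(X;T|A)&=I(X,S;T|A)-H(S|X,A)+H(S|X,A')\notag\\
&\le J(\infty)-J(t)+\tau+h .\label{eq:rate}
\end{align}

\emph{Loss.} On $(0,t)$ we use $m_{A'}\le m_A$. On $[t,\infty)$ we use $m_{A'}\le m_{A,S}+(m_{A'}-m_{A',S})$. The bracket is nonnegative. By \eqref{eq:J} and \eqref{eq:gain} applied to $(A',S)$,
\[
\frac12\int_t^\infty(m_{A'}-m_{A',S})=I(S;X|A',X_t)\le h .
\]
It follows that
\begin{gather}\label{eq:loss}
\cL(A')\le\cL(A)-\int_t^\infty w\,dJ+Wh .
\end{gather}
Add $\beta$ times \eqref{eq:rate} to \eqref{eq:loss}. The error terms total $\beta(\tau+\rho h)$. By \eqref{eq:h}, this is at most $\beta(\tau_1+1+2\tau_2)=\beta(\kappa+2\tau_2)$.
\end{proof}

\subsection{Collapse under a rate penalty}
\textbf{Theorem \ref{thm:main}.} \textit{If $w\le W$, and $w\le(1-\eta)\beta$ on $(0,a)$, then every $\eps$-optimal code satisfies \eqref{eq:main}.}
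\begin{proof}
We may take $C$ finite-valued. Let $J(t)=I(C;X_t)$. For $t\in(0,a)$, apply Lemma~\ref{lem:hash} with $A=\emptyset$ and $S=C$. Comparing \eqref{eq:hash} with \eqref{eq:gain} gives
\[
\eps\ge\cL_\beta(C)-\cL_\beta(A')\ge\int_0^t(\beta-w)\,dJ-\beta\Big(\kappa+2\sqrt{\rho\,tJ'(t)}\Big).
\]
The integral is at least $\eta\beta J(t)$. Hence
\[
J(t)\le\frac{\eps/\beta+\kappa}{\eta}+\sqrt{\frac{4\rho}{\eta^2}\,tJ'(t)}\qquad(0<t<a).
\]
Apply Lemma~\ref{lem:ode} on $[\gamma,a]$, where $\min J=J(\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
In both parts the best reconstruction is $\E[X|C]$, which equals $\E[X_\gamma|C]$.

(a) The vector $X_\gamma-\E X$ is sub-Gaussian with variance proxy $\sigma^2+1/\gamma$. Let $K_c$ be the KL divergence of the law of $X_\gamma$ given $C=c$ from its unconditional law. The Donsker--Varadhan inequality gives, for all $z$,
\[
z\cdot(\E[X|C=c]-\E X)\le K_c+\tfrac12(\sigma^2+1/\gamma)\|z\|^2 .
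\]
Optimizing over $z$ and averaging over $c$ yields $\E\|\E[X|C]-\E X\|^2\le2K(\sigma^2+1/\gamma)$. The claim follows from the law of total variance.

(b) The conditional differential entropy of $u\cdot X_\gamma$ given $C$ is at least $h-K$. Since Gaussians maximize entropy at a given variance,
\[
\E\Var(u\cdot X|C)+1/\gamma=\E\Var(u\cdot X_\gamma|C)\ge e^{2(h-K)}/(2\pi e).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ent}]
Let $C_*$ be optimal and $I_*=I(X;C_*)$. Comparison with $\emptyset$ gives $\beta I_*\le\cL(\emptyset)$. The strong functional representation lemma \citep[Theorem 1]{sfrl} gives a variable $Z$ independent of $X$, and a function $f$, such that $C_*=f(X,Z)$ and
\[
H(C_*|Z)\le I_*+\log(1+I_*)+4 .
\]
That lemma is stated in bits, which implies this form in nats. Let $C_z=f(X,z)$. The average of $\cL(C_z)$ over $z$ is $\cL(C_*,Z)\le\cL(C_*)$. The average of $H(C_z)$ is $H(C_*|Z)$. So some deterministic discrete code $C_z$ satisfies
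\[
\cL(C_z)+\beta H(C_z)\le\inf\cL_\beta+\beta\log(1+\cL(\emptyset)/\beta)+4\beta .
\]
The claim follows because $\cL_\beta(C)\le\cL(C)+\beta H(C)$.
\end{proof}

\subsection{Collapse for a fixed codebook}
\textbf{Theorem \ref{thm:fixed}.} \textit{Under the stated assumptions on $w$, $X$ and $M$, every code that is within $\eps$ of the best loss with $M$ values satisfies $\log M-H(C|X_a)\le K(1+\eps)$.}
\begin{proof}
Let $W$ bound $w$. Choose $0<\gamma_1<\gamma_2$ with $\omega=\frac12\int_{\gamma_1}^{\gamma_2}w>0$. Define $\delta\in(0,1)$ by $\sqrt{2\pi e\delta}=e^{-\gamma_2-2r-2}$, and put $\xi=\delta/2$ and $\zeta=\omega\xi^2$. Choose $a_0\in(0,\gamma_1]$ such that $w\le\zeta/(2r)$ on $(0,a_0]$. These constants depend only on $w$ and $r$.

Let $Q(t)=\log M-H(C|X_t)$. Then $Q(t)\ge I(C;X_t)$ and $Q'=\frac12(m_\emptyset-m_C)$. Fix $t\le a_0$. We build a competing code with $M$ values.

\emph{Step 1: the error is rarely small.} Let $\gamma\in[\gamma_1,\gamma_2]$ and $f(X_\gamma,C)=\E[X|X_\gamma,C]$. Consider the set
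\[
\mathcal E=\{(x,y):\min_c\|x-f(y,c)\|^2\le\delta d\}.
\]
Let $Y\sim\mathcal N(0,I_d/\gamma)$ be independent of $X$. A ball of radius $\sqrt{\delta d}$ has volume at most $(2\pi e\delta)^{d/2}$, so $\Prob((X,Y)\in\mathcal E)\le e^{2rd}(2\pi e\delta)^{d/2}$. The likelihood ratio of $(X,X_\gamma)$ with respect to $(X,Y)$ has second moment $\E e^{\gamma\|X\|^2}\le e^{\gamma_2d}$. By Cauchy--Schwarz and the choice of $\delta$,
\begin{gather}\label{eq:small}
\Prob\big(\|X-f(X_\gamma,C)\|^2\le\delta d\big)\le e^{-d}.
\end{gather}

\emph{Step 2: spending the spare bits.} Take $\iota$ and $\ell$ from Lemma~\ref{lem:var}, with $A=\emptyset$ and with $C$ in the role of $S$. Put
\[
k=\big\lfloor(\log M-\ell)_+/r\big\rfloor .
\]
This is a function of $(X,C)$. Since $r\ge\log4$ and $\log M\le rd$, it satisfies
\begin{gather}\label{eq:k}
0\le k\le d,\qquad 4^k\le\max(1,Me^{-\ell}),\qquad \E k\ge Q(t)/r-1 .
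\end{gather}
Draw $i_1,\dots,i_d$ independently and uniformly from $\{1,\dots,d\}$. Using fresh randomness, draw conditionally independent signs $b_j\in\{\pm1\}$ with means $X^{(i_j)}$, the corresponding coordinates of $X$. Let $V$ be the string $(b_1,\dots,b_k)$, and let $S=(C,V)$.

Write $f=f(X_\gamma,C)$, and let $e_i$ be the standard basis. A decoder that knows $S$, $X_\gamma$ and the indices can form
\[
\tilde f=\Big(1-\frac{\xi k}d\Big)f+\xi\sum_{j\le k}b_je_{i_j}.
\]
Given $(X,C,X_\gamma)$, the vectors $b_je_{i_j}$ are independent, with norm one and mean $X/d$. Hence
\[
\E\big[\|X-\tilde f\|^2\,\big|\,X,C,X_\gamma\big]\le\Big(1-\frac{\xi k}d\Big)\|X-f\|^2+\xi^2k .
\]
By \eqref{eq:small}, $\E[k\|X-f\|^2]\ge\delta d(\E k-de^{-d})\ge2\xi d(\E k-1)$. Together with \eqref{eq:k}, this gives
\begin{gather}\label{eq:refine}
\E\|X-\tilde f\|^2\le m_C(\gamma)-\xi^2(\E k-2)\le m_C(\gamma)-\xi^2\big(Q(t)/r-3\big)
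\end{gather}
for all $\gamma\in[\gamma_1,\gamma_2]$.

\emph{Step 3: hashing back to $M$ values.} Let $\phi$ be an independent, uniformly random map into $\{1,\dots,M\}$. Its domain is the finite set of pairs $s=(c,v)$, where $c\in\{1,\dots,M\}$ and $v$ is a sign string of length $|v|\le d$. Put $C'=\phi(S)$, $\Omega=(\phi,i_1,\dots,i_d)$ and $h=H(S|C',\Omega,X_t)$.

The weights $n(c,v)=\Prob(C=c|X_t)\,4^{-|v|}$ sum to at most $2$. Guess $s$ with probability proportional to $n(s)\mathbf 1\{\phi(s)=C'\}$. Each $s\ne S$ collides with $S$ with probability $1/M$. Jensen's inequality over $\phi$, followed by \eqref{eq:k}, gives
\[
h\le\E\log\Big(1+\frac{2\cdot4^ke^{\iota}}M\Big)\le\E\log\big(1+2e^{\iota-\ell}\big)+\E\log\Big(1+\frac{2e^\iota}M\Big).
\]
The last term is at most $\log3$, because $\E e^\iota\le M$. The term before it is at most $\log3+\E(\iota-\ell)_+$. Since $\iota-\ell$ has mean zero, Lemma~\ref{lem:var} gives $\E(\iota-\ell)_+=\frac12\E|\iota-\ell|\le\sqrt{tQ'(t)}$. Thus
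\begin{gather}\label{eq:h2}
h\le\log9+\sqrt{tQ'(t)} .
\end{gather}

\emph{Step 4: comparison.} On $(0,t)$ we have $m_{C',\Omega}\le m_\emptyset=m_C+2Q'$. On $[t,\infty)$, as in the proof of \eqref{eq:loss}, we have $\frac12\int_t^\infty w\,(m_{C',\Omega}-m_{S,\Omega})\le Wh$. Also $m_{S,\Omega}\le m_C$ everywhere, and $m_{S,\Omega}$ obeys the bound \eqref{eq:refine} on $[\gamma_1,\gamma_2]$. Therefore
\[
\cL(C',\Omega)\le\cL(C)+\frac{\zeta}{2r}Q(t)-\zeta\Big(\frac{Q(t)}r-3\Big)+Wh .
\]
Since $\Omega$ is independent of $X$, the left side is an average of losses of codes with $M$ values. It is thus at least $\cL(C)-\eps$. With \eqref{eq:h2}, we obtain
\[
Q(t)\le\frac{2r}\zeta\Big(\eps+3\zeta+W\log9+W\sqrt{tQ'(t)}\Big)\qquad(0<t\le a_0).
\]
Put $a=a_0/e$. Lemma~\ref{lem:ode} on $[a,a_0]$ gives $Q(a)\le(2r/\zeta)(\eps+3\zeta+W\log9)+(2rW/\zeta)^2$.
\end{proof}

\subsection{Faithfulness}
We use two consequences of \citep{gsv}. Let $U$ be a square-integrable vector, let $Z$ be a standard Gaussian vector independent of $(U,V)$, and let $S=U+Z/\sqrt s$. The conditional form of Theorem~\ref{thm:immse}, with the monotonicity of the error in the SNR, gives
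\begin{gather}\label{eq:sandwich}
\frac s2\mmse(U|V,S)\le I(U;S|V)\le\frac s2\mmse(U|V).
\end{gather}
Also, for scalar $U$ we have $I(U;S)=\frac s2\Var U+o(s)$ as $s\to0$ \citep[Lemma 1]{gsv}.

\medskip\noindent
\textbf{Theorem \ref{thm:cov}.} \textit{Every optimal code satisfies $\Cov(X|C)\preceq\lambda_*I_d$ almost surely, and Gaussian data attain this bound when $w=v$.}
\begin{proof}
The integrability of $w$ forces $v(\infty)=0$. So there is a measure $\mu$ on $(0,\infty)$ with $v(\gamma)=\mu((\gamma,\infty))$ for almost every $\gamma$. By Fubini's theorem,
\[
\psi(\lambda)=\int\frac{\gamma\lambda}{1+\gamma\lambda}\,\mu(d\gamma).
\]
This function is finite, continuous and nondecreasing, with $\psi(0)=0$ and $\psi(\infty)=v(0+)>\beta$. Hence $0<\lambda_*<\infty$.

Fix a unit vector $u$, and put $\Lambda=\Var(u\cdot X|C)$ and $\mathcal E=\{\Lambda>\lambda_*\}$. Append to $C$ the measurement $S=\mathbf 1_{\mathcal E}(u\cdot X+Z/\sqrt s)$, and let $J_s(\gamma)=I(S;X_\gamma|C)$. Since $C$ is optimal, \eqref{eq:gain} gives
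\begin{gather}\label{eq:stab}
\beta J_s(\infty)\ge\int w\,dJ_s\ge\int v\,dJ_s=\int J_s(\gamma)\,\mu(d\gamma).
\end{gather}
Apply the small-$s$ expansion for each value of $C$. The upper bound in \eqref{eq:sandwich} justifies dominated convergence, so $\frac2sJ_s(\infty)\to\E[\mathbf 1_{\mathcal E}\Lambda]$. Next, \eqref{eq:sandwich} and the best affine estimate of $u\cdot X$ from $u\cdot X_\gamma$, given $C$, yield
\[
J_s(\infty)-J_s(\gamma)=I(S;X|C,X_\gamma)\le\frac s2\,\E\Big[\mathbf 1_{\mathcal E}\frac{\Lambda}{1+\gamma\Lambda}\Big].
\]
Therefore
\[
\liminf_{s\to0}\frac2sJ_s(\gamma)\ge\E\Big[\mathbf 1_{\mathcal E}\Lambda\,\frac{\gamma\Lambda}{1+\gamma\Lambda}\Big].
\]
Fatou's lemma in \eqref{eq:stab} now gives $\beta\,\E[\mathbf 1_{\mathcal E}\Lambda]\ge\E[\mathbf 1_{\mathcal E}\Lambda\psi(\Lambda)]$. The left side is finite, and on $\mathcal E$ we have $\Lambda>0$ and $\psi(\Lambda)>\beta$. Hence $\Prob(\mathcal E)=0$. Taking $u$ in a countable dense set proves the bound.

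For sharpness, let $w=v$ and $X\sim\mathcal N(0,\sigma^2I_d)$. By Theorem~\ref{thm:immse} and Fubini's theorem, $\cL(C)=\int I(X;X_\gamma|C)\,\mu(d\gamma)$. For a code of finite rate, define $\lambda\in(0,\sigma^2]$ by $I(X;C)=\frac d2\log(\sigma^2/\lambda)$. The conditional entropy power inequality gives $I(X;X_\gamma|C)\ge\frac d2\log(1+\gamma\lambda)$. Thus
\[
\cL_\beta(C)\ge\frac d2\Big(\int\log(1+\gamma\lambda)\,\mu(d\gamma)+\beta\log\frac{\sigma^2}\lambda\Big).
\]
Equality holds for a jointly Gaussian code with $\Cov(X|C)=\lambda I_d$. The derivative of the right side with respect to $\log\lambda$ is $\frac d2(\psi(\lambda)-\beta)$, so $\lambda=\lambda_*$ is a minimizer.
\end{proof}

\noindent
\textbf{Theorem \ref{thm:above}.} \textit{If $w\ge(1+\eta)\beta$ on $(a,b)$, and $w\le W$ in the case $a>0$, then every $\eps$-optimal code satisfies \eqref{eq:above}.}
\begin{proof}
We may take $C$ finite-valued. Put $t_0=\sqrt{a\gamma}$. For any code $(C,S)$ with $I(S;X|C)<\infty$, define
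\[
J(t)=I(S;X_t|C),\qquad R(t)=J(\infty)-J(t),\qquad F(t)=\eta R(t)-(1+\eta)R(b).
\]
Here $X_0$ denotes an empty observation. Since $w-\beta\ge\eta\beta$ on $(a,b)$ and $w-\beta\ge-\beta$ everywhere,
\begin{gather}\label{eq:F}
\beta F(t)\le\int_t^\infty(w-\beta)\,dJ\qquad(a\le t<b).
\end{gather}

We claim that $F(t_0)\le D$. If $a=0$, this follows from \eqref{eq:F}, \eqref{eq:gain} and $\eps$-optimality. If $a>0$, first let $S$ be finite-valued. Apply Lemma~\ref{lem:hash} with $A=C$, and use $\cL_\beta(A')\ge\cL_\beta(C)-\eps$. Since $|F'|=\eta J'$, we get
\[
F(t)\le\frac\eps\beta+\kappa+\sqrt{\frac{4\rho}\eta\,t|F'(t)|}\qquad(a\le t\le t_0).
\]
The function $F$ is nonincreasing and $\log(t_0/a)=\frac12\log(\gamma/a)$, so Lemma~\ref{lem:ode} gives the claim. For general $S$, quantize $S$ and pass to the limit. The finite quantities $J(t_0)$, $J(b)$ and $J(\infty)$ all converge.

Now take $s=\gamma-t_0$ and $S=P(X+Z/\sqrt s)$. By \eqref{eq:gain} and \eqref{eq:sandwich},
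\[
R(b)\le\frac s2\mmse(PX|X_b,C)\le\frac{sk}{2b},\qquad R(t_0)\ge\frac s2\mmse(PX|X_{t_0},C,S).
\]
The variable $S$ is a function of $X+Z/\sqrt s$. Two observations with independent noise, at SNRs $t_0$ and $s$, are equivalent to one observation at SNR $t_0+s=\gamma$. Hence $R(t_0)\ge\frac s2\mmse(PX|X_\gamma,C)$. Substituting these bounds into $\eta R(t_0)\le(1+\eta)R(b)+D$ proves \eqref{eq:above}.
\end{proof}

\end{document}
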